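\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Download Time in the Exponential $(n,k)$ Fork-Join System\\ Within a Factor of Two at Every Stable Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the mean time to download a file that can be recovered from any $k$ of $n$ disks, $k<n$. The model is the fork-join system with Poisson requests of rate $\lambda$, independent exponential read times of rate $\mu'$, and immediate cancellation of redundant reads. We give explicit upper and lower bounds on the whole stability region $\lambda<n\mu'/k$. Their ratio is at most $2$ for all $n$, $k$ and $\lambda$, and at most $1+1/e$ when $\lambda\ge\mu'$. They are never weaker than the bounds of Joshi, Liu and Soljanin. At $\lambda=\mu'$ they coincide, and the mean download time is exactly $k/((n-k)\mu')$. We also show that a known tandem-queue approximation is an upper bound below this load and a lower bound above it. Finally, we find the leading asymptotics in heavy traffic, and for code rates tending to one at a fixed load $\lambda/\mu'<1$.
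\end{abstract}

\section{Introduction}
A storage system that protects a file with an $(n,k)$ maximum distance separable (MDS) code can also use the code to speed up access. It asks all $n$ disks for their blocks and stops after $k$ replies. To choose $n$ and $k$, a designer needs to know how long this takes when requests queue at the disks.

Joshi, Liu and Soljanin \cite{jls,jls14} modeled this as the $(n,k)$ fork-join system. They bounded its mean response time from above by a split-merge queue, and from below by following a job through $k$ stages. These bounds are close in light traffic. For $1<k<n$, however, the upper bound diverges while the system is still stable, and the lower bound stays finite as the system saturates.

Parag, Bura and Chamberland \cite{pbc} and Badita, Parag and Chamberland \cite{bpc} recast the system as queues in tandem with pooled servers. This gave another upper bound, valid when a single disk can keep up with all requests, and a closed-form approximation in which the stages are treated as independent. The monograph \cite{al} reviews this approach. Bounds that are evaluated numerically from auxiliary Markov chains appear in \cite{pc}. Wang et al.\ \cite{wang} compared the system with one that never cancels reads, and noted that part of the stable range remained uncovered. Recently, Gao, Iravani and Perry \cite{gip} gave stability conditions that allow unequal disks. We know of no earlier explicit bounds whose ratio is bounded over all $n$, $k$ and stable loads.

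Our main contribution is such a pair of bounds, for exponential read times and $k<n$. Their ratio is at most $2$, and it is much closer to $1$ for many codes. For example, it is below $1.031$ if $k\le n/2$ and requests arrive more slowly than one disk reads blocks. The proofs start from an exact conservation law, which expresses the response time through the imbalance between the queues.

Section~\ref{sec:model} describes the model and the earlier bounds. Section~\ref{sec:idea} derives the conservation law. Section~\ref{sec:bounds} proves the new bounds and studies their tightness, and Section~\ref{sec:concl} concludes.

\section{The Content Access Model}\label{sec:model}

\subsection{System Model}
\begin{defn}[$(n,k)$ fork-join system \cite{jls}]
Jobs arrive as a Poisson process of rate $\lambda$. Each job places one task in each of $n$ first-come-first-served queues. Service times are independent and exponential with rate $\mu'$. When $k$ tasks of a job have been served, the job leaves and its other tasks, waiting or in service, are removed at once.
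\end{defn}

For a file of unit size and disks of speed $\mu$ we have $\mu'=k\mu$. Let $T_{(n,k)}$ be the stationary mean response time, and let $\rho=\lambda/\mu'$. Throughout the paper we assume
\[
1\le k<n,\qquad 0<\rho<n/k .
\]
The second condition is the stability region \cite{gip}, so $\rho$ may exceed $1$. We measure time in units of $1/\mu'$ and write
\[
\tau=\mu'T_{(n,k)},\quad m=n-k,\quad \theta=1-\rho,\quad \Delta=n-k\rho,\quad a_q=m+q\theta .
\]
For $0\le q\le k$ the number $a_q$ lies between $a_0=m$ and $a_k=\Delta$, so it is positive. Logarithms are natural.

\subsection{Earlier Bounds}
Put $h_q=\sum_{p=1}^q 1/(m+p)$ and $h=h_k$. In this notation the bounds of \cite[Theorems 2 and 3]{jls} are
\begin{equation}\label{eq:old}
\sum_{q=1}^k\frac1{m+q-\rho}\;\le\;\tau\;\le\; h+\frac{\rho}{1-\rho h}\sum_{q=1}^k\frac{h_q}{m+q},
\end{equation}
where the upper bound requires $\rho h<1$. For $\rho<1$, the tandem upper bound of \cite{pbc,bpc} is
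\begin{equation}\label{eq:tandem}
\tau\le \frac{k-1}{1-\rho}+\frac1{m+1-\rho}.
\end{equation}
Our bounds are built from the three quantities
\begin{equation}\label{eq:ABC}
A=\sum_{q=1}^k\frac1{a_q},\qquad
B=\sum_{q=1}^k\frac1{m+q}\Bigl(1+\frac{q\rho}{\Delta}\Bigr),\qquad
C=\frac{k+1}{2\Delta}+\frac{k-1}{2m}.
\end{equation}
The first of these is the approximation proposed in \cite{pbc,bpc}.

\subsection{The State Process}
We use the reduced state description of \cite[Theorem 2]{gip}. Let $N$ be the number of jobs present. A queue of length $j$ holds tasks of the $j$ most recent jobs. The oldest job has fewer than $k$ finished tasks, so at least $m+1$ queues have length $N$. Omit $m$ of these, and sort the remaining lengths as
\[
N=x_1\ge x_2\ge\dots\ge x_k\ge0 .
\]
An arrival adds $\one=(1,\dots,1)$ to $x$. A service completion at a queue of length $j$ lowers exactly one coordinate equal to $j$. This remains true when a job leaves, since then exactly $m+1$ queues have length $N$ and all of them are shortened. Thus $x$ is an irreducible Markov chain on sorted vectors.

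We identify functions of the state with symmetric functions on $\mathbb Z_+^k$, and extend them to $\mathbb Z^k$ by $f(x)=f(x^+)$. Let $e_i$ be the $i$th unit vector and $D_if(x)=f(x)-f(x-e_i)$. At a sorted $x$ the generator is
\begin{equation}\label{eq:gen}
\G f(x)=\rho\,[f(x+\one)-f(x)]-\sum_{i=1}^kD_if(x)-mD_1f(x).
\end{equation}
Let $I$ be the number of idle disks among all $n$, and let $L=\sum_ix_i$. The gaps $Y_q=x_q-x_{q+1}$, with $x_{k+1}=0$, count the jobs that still need $q$ tasks. They are the tandem queues of \cite{pbc,bpc}. Note that $N=\sum_qY_q$ and $L=\sum_qqY_q$.

\section{Relating Delay to Queue Imbalance}\label{sec:idea}

Cancellation helps only the longest queues, so it pulls the queue lengths together. In this section we make this exact by setting stationary drifts to zero, as in the drift method for heavy traffic \cite{es}.

We use two standard facts about irreducible chains with bounded rates and bounded jumps \cite[Chapters 11 and 14]{mt}. If $V\ge0$ and $\G V\le-1$ outside a finite set, the chain is positive recurrent. If the chain is positive recurrent and $\E$ denotes stationary expectation, then
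\begin{equation}\label{eq:drift}
V,f_1,f_2\ge0,\quad \G V\le f_2-f_1\qquad\Longrightarrow\qquad \E f_1\le\E f_2 .
\end{equation}

Set $c_0=m$, and for $1\le q\le k$ define
\[
c_q=(1+c_{q-1})\,1\{Y_q=0\},\qquad R_q=(1+c_{q-1})\,1\{Y_q>0\}.
\]
Among the $m+q$ longest queues, exactly $1+c_{q-1}$ have length $x_q$. Hence $R_q$ is the rate at which the sorted coordinate $x_q$ decreases, and $c_k=I$.

\begin{lem}[Conservation Law]\label{lem:cons}
The chain is positive recurrent, and $\E R_q=\rho$, $\E c_q=a_q$ and $\E I=\Delta$. Put $t_q=\E Y_q/\rho$ and $W=\sum_q(k-q)t_q$. Then $\tau=\sum_qt_q$ and
\begin{equation}\label{eq:cons}
\sum_{q=1}^ka_qt_q=k,\qquad\text{equivalently}\qquad \Delta\tau=k+\theta W .
\end{equation}
In particular, $\tau=k/m$ when $\rho=1$. Moreover, $\tau\ge B$ if $\rho\le1$, and $\tau\le B$ if $\rho\ge1$.
\end{lem}

\begin{proof}
For each integer $p\ge2$,
\[
\G\sum_ix_i^p=-p\Bigl(\theta\sum_ix_i^{p-1}+mN^{p-1}\Bigr)+O(1+N^{p-2}),
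\]
and the expression in the large parentheses is at least $\min(m,\Delta)N^{p-1}$. So the chain is positive recurrent, and by \eqref{eq:drift} all moments of $N$ are finite. Therefore $\E\G f=0$ for every $f$ of polynomial growth.

Taking $f=x_q$ gives $\E R_q=\rho$. Since $c_q=1+c_{q-1}-R_q$, we get $\E c_q=a_q$, and in particular $\E I=\Delta$. Next,
\[
\G\sum_ix_i^2=k\rho+(n-I)-2(\theta L+mN),\qquad \theta L+mN=\sum_qa_qY_q .
\]
Taking expectations gives $\sum_qa_qt_q=k$. Little's law gives $\tau=\E N/\rho=\sum_qt_q$. The second form of \eqref{eq:cons} follows from $a_q=\Delta-(k-q)\theta$.

Finally, $R_q\le(m+q)Y_q$ gives $t_q\ge1/(m+q)$, so $W\ge W_0:=\sum_q(k-q)/(m+q)$. Since $k+\theta W_0=\Delta B$, we have $\Delta(\tau-B)=\theta(W-W_0)$, which proves the last claim.
\end{proof}

The quantity $\rho W=\E\sum_j(x_1-x_j)$ is the mean imbalance of the queues. The next lemma controls it through a function of pairs of queues.

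\begin{lem}[Drift of Pairwise Differences]\label{lem:pair}
Let $z\ge1$ and $g(d)=1+z+\dots+z^{d-1}$, with $g(0)=0$. Define $\psi(d)=\sum_{l=1}^{|d|}(g(l)-\frac12)$ and $V(x)=\sum_{i<j}\psi(x_i-x_j)\ge0$. Then
\begin{equation}\label{eq:pair}
\G V=\frac{(k-1)(n-I)}2+(z-1)\sum_{i<j}g(x_i-x_j)-m\sum_jg(x_1-x_j)-zI\sum_{j<k}g(x_j).
\end{equation}
Consequently,
\begin{equation}\label{eq:C}
\tau=C+\frac{\rho-1}{m\rho}\cdot\frac{\E[IL]}{\Delta}.
\end{equation}
\end{lem}

\begin{proof}
Arrivals leave $V$ unchanged. Take $i<j$ and $d=x_i-x_j\ge0$. Lowering $x_i$ by one changes $\psi(d)$ by $\frac12-g(d)$. Lowering $x_j$ changes it by $\frac12+zg(d)$.

First suppose that idle disks also served, so that a coordinate could drop to $-1$. Each coordinate would drop at rate $1$, and $x_1$ at an additional rate $m$. The drift would be
\[
\frac{(k-1)n}2+(z-1)\sum_{i<j}g(x_i-x_j)-m\sum_jg(x_1-x_j).
\]
By symmetry, each of the $I$ idle disks contributes to this the effect of lowering $x_k=0$, which is $\sum_{j<k}(\frac12+zg(x_j))$. Subtracting these contributions gives \eqref{eq:pair}.

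For $z=1$ we have $g(d)=d$, and $V$ is quadratic. Also $x_k=0$ whenever $I>0$. So $\E\G V=0$ reads
\[
m\rho W+\E[IL]=\rho k(k-1)/2 .
\]
Substituting this in \eqref{eq:cons} and using $k\theta=\Delta-m$ gives \eqref{eq:C}.
\end{proof}

\section{Bounds for Fork-Join Queues}\label{sec:bounds}

\subsection{Bounds on Mean Response Time}

For the upper bound we compare the stationary law with a law under which the gaps are independent. We do this by propagating convexity properties through the transition kernel, a standard technique in the control of queues \cite{koole}.

Write $\delta_if(x)=f(x+e_i)-f(x)$. Let $\K$ be the cone of symmetric functions on $\mathbb Z_+^k$ for which every $\delta_if$ is bounded, nonnegative, and nondecreasing in each coordinate. Let $P=\mathrm{Id}+\G/(n+\rho)$ be the uniformized kernel.

\begin{lem}\label{lem:cone}
If $f\in\K$, then $Pf\in\K$.
\end{lem}

\begin{proof}
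The extension $f(x^+)$ has the same properties on all of $\mathbb Z^k$. Indeed, its $i$th increment is $0$ if $x_i<0$, and is $(\delta_if)(x^+)$ otherwise. For a vector $x$ that need not be sorted, put $Sf(x)=f(x-e_l)$, where $l$ is any index of a largest coordinate. Then
\[
(n+\rho)Pf(x)=\rho f(x+\one)+\sum_if(x-e_i)+m\,Sf(x).
\]
The first two terms lie in $\K$, so it remains to treat $Sf$. It is symmetric. The points $x$ and $x+e_i$ always share a maximizing index $l$, so $\delta_iSf(x)=\delta_if(x-e_l)$ is bounded and nonnegative.

We must show that $\delta_i\delta_jSf(x)\ge0$. This is inherited from $f$ if the points $x$, $x+e_i$, $x+e_j$ and $x+e_i+e_j$ share a maximizing index. With $M=\max_lx_l$, they do so except in two cases.
\begin{itemize}
\item If $i\ne j$ and $x_i=x_j=M$, then
\[
\delta_i\delta_jSf(x)=f(x+e_i)-2f(x)+f(x-e_i)\ge0 .
\]
\item If $i=j$ and $x_i=M-1$, choose $l$ with $x_l=M$. Symmetry gives $f(x+e_i-e_l)=f(x)$, so
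\[
\delta_i\delta_iSf(x)=f(x+e_i)-2f(x)+f(x-e_l)=\delta_i\delta_lf(x-e_l)\ge0 .\qedhere
\]
\end{itemize}
\end{proof}

\begin{thm}[Upper Bound on Mean Response Time]\label{thm:upper}
The normalized mean response time $\tau=\mu'T_{(n,k)}$ satisfies
\begin{align}
\tau&\le A &&\text{if }\rho<1,\label{eq:U1}\\
\tau&\le\min\Bigl\{B,\;C+\frac{k-1}{m}\log\frac{m+\Delta}{2\Delta}\Bigr\} &&\text{if }1\le\rho<n/k,\label{eq:U2}
\end{align}
where $m=n-k\ge1$, $\Delta=n-k\rho$, and $A,B,C$ are given by \eqref{eq:ABC}.
\end{thm}

\begin{proof}
We begin with \eqref{eq:U1}. Let $\hat\E$ denote expectation when $Y_1,\dots,Y_k$ are independent and geometric on $\{0,1,\dots\}$ with means $\rho/a_q$. This is the law behind the approximation of \cite{pbc,bpc}. We claim that
\begin{equation}\label{eq:trial}
\hat\E\,\G f\ge0\qquad\text{for all }f\in\K .
\end{equation}

Write $\nabla_q\phi(x)=\phi(x+e_1+\dots+e_q)-\phi(x)$ for the effect of raising $Y_q$ by one. Put $b_q=D_qf-D_{q+1}f$, where $D_{k+1}f=0$. Telescoping and summation by parts give, respectively,
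\[
f(x+\one)-f(x)=\sum_q(D_qf+\nabla_qD_qf),\qquad
\sum_qa_qb_q=mD_1f+\theta\sum_qD_qf .
\]
So \eqref{eq:gen} becomes
\[
\G f=\rho\sum_q\nabla_qD_qf-\sum_qa_qb_q .
\]
Now $b_q=0$ whenever $Y_q=0$. For $q<k$ this holds by symmetry, and for $q=k$ it holds because $f(x)=f(x^+)$. If $Y$ is geometric and $\phi$ is bounded with $\phi(0)=0$, memorylessness gives $\E\phi(Y)=\E Y\cdot\E[\phi(Y+1)-\phi(Y)]$. Conditioning on the other gaps, we obtain $a_q\hat\E b_q=\rho\,\hat\E\nabla_qb_q$. Therefore
\[
\hat\E\,\G f=\rho\sum_{q<k}\hat\E\,\nabla_qD_{q+1}f .
\]
This is nonnegative because $D_{q+1}f$ is nondecreasing, which proves \eqref{eq:trial}.

Since $L\in\K$, Lemma~\ref{lem:cone} and \eqref{eq:trial} show that $\hat\E P^jL$ is nondecreasing in $j$. Its limit is $\E L$. To see this, start the uniformized chain $X_j$ from the geometric law. It is aperiodic, so it converges in distribution. Drive a stationary copy $X'_j$ by the same arrivals and the same choices of the rank to be served. The maps $x\mapsto x+\one$, $x\mapsto(x-e_i)^+$ and sorting do not increase distances in the supremum norm. Hence $L(X_j)\le L(X_j')+k\|X_0-X_0'\|_\infty$, and the $L(X_j)$ are uniformly integrable. We conclude that $\hat\E L\le\E L$.

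Under both laws, $\theta L+mN=\sum_qa_qY_q$ has mean $k\rho$. Also $\hat\E N=\rho A$. Thus
\[
m\rho\,(A-\tau)=\theta\,(\E L-\hat\E L),
\]
which proves \eqref{eq:U1}.

We turn to \eqref{eq:U2}. The bound $\tau\le B$ is in Lemma~\ref{lem:cons}. If $\rho=1$ or $k=1$, then \eqref{eq:C} gives $\tau=C$, and the logarithm is nonnegative since $\Delta\le m$. Otherwise apply Lemma~\ref{lem:pair} with $z=\rho$. Since $g$ is increasing and $k(\rho-1)=m-\Delta<m$,
\[
(\rho-1)\sum_{i<j}g(x_i-x_j)\le m\sum_jg(x_1-x_j).
\]
Hence \eqref{eq:pair} and \eqref{eq:drift} give $\E[I\sum_{j<k}g(x_j)]\le k(k-1)/2$.

Let $\E_I[\phi]=\E[I\phi]/\Delta$. This is expectation under a probability law for which $x_k=0$. Using Jensen's inequality and $\rho^d=1+(\rho-1)g(d)$,
\[
\rho^{\,\E_IL/(k-1)}\le\frac1{k-1}\sum_{j<k}\E_I\rho^{x_j}\le1+\frac{k(\rho-1)}{2\Delta}=\frac{m+\Delta}{2\Delta}.
\]
Take logarithms, use $\log\rho\ge(\rho-1)/\rho$, and substitute in \eqref{eq:C}.
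\end{proof}

\begin{rem}
Setting $m=0$ in $A$ gives $H_n/(1-\rho)$, where $H_n$ is the $n$th harmonic number. This is the upper bound of Nelson and Tantawi \cite{nt} for the $(n,n)$ system. Their proof uses associated random variables, and \cite[Remark 1]{jls} observes that it does not carry over to $k<n$. Inequality \eqref{eq:U1} extends the bound by a different route.
\end{rem}

For the lower bound with $\rho<1$, let $\gamma\in(0,1)$ be the unique solution of $1-\gamma=e^{-\gamma/\rho}$, and put $\omega=\theta/\gamma$. Here $1/\gamma$ is the mean response time of a $D/M/1$ queue with load $\rho$. The equation says that $\rho$ is the logarithmic mean of $1$ and $1-\gamma$. This mean lies between the geometric and arithmetic means, so $1-\rho^2\le\gamma\le2\theta$. It follows that
\begin{equation}\label{eq:gamma}
1-\gamma\le\rho^2,\qquad \gamma-\theta\ge\rho\theta\ge\frac{\rho\gamma}2,\qquad \frac12\le\omega\le\frac1{1+\rho}.
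\end{equation}

\begin{thm}[Lower Bound on Mean Response Time]\label{thm:lower}
With the notation of Theorem~\ref{thm:upper},
\begin{align}
\tau&\ge\max\Bigl\{B,\;\omega A+(1-\omega)\Bigl(1-\frac1{2m}\Bigr)\frac k\Delta\Bigr\} &&\text{if }\rho<1,\label{eq:L1}\\
\tau&\ge C\ge A &&\text{if }1\le\rho<n/k.\label{eq:L2}
\end{align}
\end{thm}

\begin{proof}
Let $\rho<1$. The bound $\tau\ge B$ is in Lemma~\ref{lem:cons}. For the other bound put $v_q=a_q-\theta c_q$. Then
\[
v_0=m\rho>0,\qquad v_q-v_{q-1}=\theta R_q\ge0,\qquad \E v_q=\rho a_q .
\]
We claim that in every state
\begin{equation}\label{eq:point}
\frac{\theta R_q}{a_q}\le\frac{\gamma(\gamma-\theta)}{\rho}\,Y_q+(1-\gamma)\log\frac{v_q}{v_{q-1}} .
\end{equation}
If $Y_q=0$, both sides vanish. If $Y_q\ge1$, then $c_q=0$ and $v_q=a_q$. The left side is then $1-e^{-s}$ with $s=\log(v_q/v_{q-1})$. This concave function lies below its tangent at $s=\gamma/\rho$, which is $\gamma(\gamma-\theta)/\rho+(1-\gamma)s$. Since $\gamma>\theta$, the claim follows.

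Let $A_p=\sum_{q\le p}1/a_q$. Sum \eqref{eq:point} over $q\le p$ and take expectations. The logarithms telescope, and Jensen's inequality gives $\E\log(v_p/v_0)\le\log(a_p/m)$. Hence
\[
\rho\theta A_p\le\gamma(\gamma-\theta)\sum_{q\le p}t_q+(1-\gamma)\log\frac{a_p}m .
\]
The right-endpoint and trapezoid rules for $\int_m^{a_p}ds/s$ give
\begin{equation}\label{eq:trap}
\theta A_p\le\log\frac{a_p}m\le\theta A_p+\frac{\theta}{2m}.
\end{equation}
Using $\rho-(1-\gamma)=\gamma-\theta$, we obtain
\[
\theta\sum_{q\le p}t_q\;\ge\;\omega\theta A_p-\frac{\theta^2(1-\gamma)}{2m\gamma(\gamma-\theta)}\;\ge\;\omega\theta A_p-\frac{1-\omega}{2m}.
\]
The last step uses $\theta^2(1-\gamma)\le\theta^2\rho^2\le(\gamma-\theta)^2$, from \eqref{eq:gamma}.

Now sum over $1\le p\le k-1$. The left side becomes $\theta W$, and $\theta\sum_{p<k}A_p=\sum_q(\Delta-a_q)/a_q=\Delta A-k$. By \eqref{eq:cons},
\[
\Delta\tau\ge k+\omega(\Delta A-k)-\frac{k(1-\omega)}{2m},
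\]
which completes the proof of \eqref{eq:L1}.

Let $\rho\ge1$. Then \eqref{eq:C} gives $\tau\ge C$. Since $\theta\le0$ and $a_q\le m$,
\[
\Delta A=k+\theta\sum_q\frac{k-q}{a_q}\le k+\theta\,\frac{k(k-1)}{2m}=\Delta C .\qedhere
\]
\end{proof}

\begin{rem}
Setting $m=0$ in $\omega A$ gives $H_n/\gamma$. This is the lower bound for the $(n,n)$ system that Baccelli, Makowski and Shwartz \cite{bms} obtain by making the arrivals deterministic. So the inequalities $\omega A\le\tau\le A$, for $\rho<1$, extend both classical bounds to every code rate.
\end{rem}

\subsection{Tightness of the Bounds}

\begin{thm}[Uniform Tightness]\label{thm:tight}
Let $\overline\tau$ be the upper bound of Theorem~\ref{thm:upper}. Let $\underline\tau$ be the lower bound of Theorem~\ref{thm:lower}, which is $C$ for $\rho\ge1$. Then
\[
\frac{\overline\tau}{\underline\tau}\le
\begin{cases}
\min\Bigl\{2,\;\dfrac{(\sqrt n+\sqrt m)^2}{4\sqrt{nm}}\Bigr\} & \text{if }\rho<1,\\[2mm]
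1&\text{if }\rho=1,\\
1+1/e&\text{if }1<\rho<n/k.
\end{cases}
\]
Moreover, $\underline\tau$ is at least the lower bound in \eqref{eq:old}. The bound $\overline\tau$ is at most the upper bound in \eqref{eq:old} whenever $\rho h<1$, and at most the bound \eqref{eq:tandem} whenever $\rho<1$.
\end{thm}

\begin{proof}
For $\rho<1$ we have $\underline\tau\ge\omega A\ge A/2$. Also, from $m+q=a_q+q\rho$,
\[
A-B=\sum_q\frac1{a_q}\cdot\frac{q(k-q)}{m+q}\cdot\frac{\rho\theta}{\Delta}.
\]
With $s=m+q$, the middle factor is $n+m-s-nm/s\le(\sqrt n-\sqrt m)^2$. By the Cauchy--Schwarz inequality, $\Delta/(\rho\theta)=n/\rho+m/\theta\ge(\sqrt n+\sqrt m)^2$. Hence $B/A\ge4\sqrt{nm}/(\sqrt n+\sqrt m)^2$.

For $\rho=1$ we have $B=C=k/m$. For $\rho>1$ put $y=(m+\Delta)/(2\Delta)>1$. Then $C\ge(k-1)y/m$, so the ratio is at most $1+(\log y)/y\le1+1/e$.

To compare the upper bounds, put $s_q=q/(m+q)$ and write
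\[
A=h+\rho\sum_q\frac1{m+q}\cdot\frac{s_q}{1-\rho s_q},\qquad
B=h+\rho\sum_q\frac1{m+q}\cdot\frac{q/n}{1-\rho k/n}.
\]
Since $q/n\le s_q\le h_q\le h$ for all $q\le k$, both are at most the upper bound in \eqref{eq:old} when $\rho h<1$. For $\rho<1$ we have $a_1=m+1-\rho$ and $a_q\ge1-\rho$, so $A$ is at most the bound \eqref{eq:tandem}.

It remains to compare the lower bounds. If $\rho\ge1$, then $a_q\le m+q-\rho$, so $A$, and hence $C$, is at least the lower bound in \eqref{eq:old}. Let $\rho<1$. Since $k(m+q)\ge n$, we have $\Delta/(m+q-\rho)\le n/(m+q)$, and so
\[
\sum_q\frac1{m+q-\rho}=h+\sum_q\frac{\rho}{(m+q)(m+q-\rho)}\le h+\frac\rho\Delta\sum_q\frac n{(m+q)^2}.
\]
Subtracting the right side from $B$ leaves
\[
\frac\rho\Delta\sum_q\Bigl[\frac{q-1}{m+q}-\frac{k-q}{(m+q)^2}\Bigr]
=\frac\rho\Delta\sum_q\Bigl[\frac{q-1}{m+q}-\sum_{p=1}^{q-1}\frac1{(m+p)^2}\Bigr].
\]
Each bracket on the right is nonnegative, because
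\[
\sum_{p=1}^{q-1}\frac1{(m+p)^2}\le\sum_{p=1}^{q-1}\frac{m+1}{(m+p)(m+p+1)}=\frac{q-1}{m+q}.\qedhere
\]
\end{proof}

\subsection{Extension to Heavy Traffic and High Code Rates}

The regime of the system is set by $u=\Delta/m$, the mean number of idle disks per redundant disk. Heavy traffic gives $u\to0$. Letting $k/n\to1$ at a fixed $\rho<1$ gives $u\to\infty$. In both limits we can identify the leading term exactly.

\begin{thm}[Asymptotics of Mean Response Time]\label{thm:asym}
Along any sequence of parameters with $1\le k<n$ and $0<\rho<n/k$,
\[
\tau\sim\frac{k+1}{2\Delta}\ \text{ if }u\to0,\qquad
\tau\sim\frac km\ \text{ if }u\to1,\qquad
\tau\sim\frac{\log u}{\gamma}\ \text{ if }u\to\infty .
\]
Moreover, for every $\rho<1$, with $\ell=\log u$,
\begin{equation}\label{eq:high}
\ell-\frac12\le\gamma\tau\le\min\Bigl\{\frac{\ell}{1-\rho},\;\bigl(\sqrt\ell+\rho^{-1/2}\bigr)^2\Bigr\}.
\end{equation}
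\end{thm}

\begin{proof}
If $u\le1$, then $\rho\ge1$, and \eqref{eq:U2} and \eqref{eq:L2} give
\[
1\le\frac{2\Delta\tau}{k+1}\le1+u+2u\log\frac1u .
\]
This proves the first limit. By \eqref{eq:cons}, $\tau$ lies between $k/m$ and $k/\Delta$, which proves the second. The third follows from \eqref{eq:high}: use the first term of the minimum when $\rho\le\ell^{-1/3}$, and the second term otherwise.

We now prove \eqref{eq:high}. The lower bound and the first upper bound follow from $\omega A\le\tau\le A$, from $\gamma<1$, and from \eqref{eq:trap} with $p=k$.

For the second upper bound we use the familiar device of absorbing the bursts of arrivals in an auxiliary queue. Let $\chi(s)=(1-e^{-s})/s$. This function is convex, and at $s_0=\gamma/\rho$ it satisfies $\chi(s_0)=\rho$ and $-s_0\chi'(s_0)=\gamma-\theta$. Fix $\epsilon\in(0,1)$, and put $\kappa=(1-\epsilon)s_0$ and $r=\chi(\kappa)$. By convexity and \eqref{eq:gamma},
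\[
r-\rho\ge\epsilon(\gamma-\theta)\ge\epsilon\rho\gamma/2 .
\]
Start the system empty. Let $\xi_t$ start at $0$, jump by one at each arrival, and decrease at rate $r$ while positive. This is the workload of an $M/D/1$ queue. Its mean increases to its stationary value, which is $\rho/(2(r-\rho))$ by the Pollaczek--Khinchin formula.

Consider $Z_t=\sum_{i=1}^ke^{\kappa(x_i(t)-\xi_t)}$. Arrivals leave $Z$ unchanged. The decrease of $\xi$ raises it at rate at most $r\kappa Z=(1-e^{-\kappa})Z$. Service completions lower it at mean rate
\[
(1-e^{-\kappa})\bigl(Z+me^{\kappa(N-\xi)}-Ie^{-\kappa\xi}\bigr).
\]
All these terms are integrable on finite time intervals, since $N_t$ is at most the number of arrivals by time $t$. Dynkin's formula gives
\[
0\le\E Z_t\le k+(1-e^{-\kappa})\int_0^t\E\bigl[I_s-me^{\kappa(N_s-\xi_s)}\bigr]\,ds .
\]
Since $\E I_s\to\Delta$, Jensen's inequality yields
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E[N_s-\xi_s]\,ds\le\frac\ell\kappa .
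\]
By Fatou's lemma, $\liminf_s\E N_s\ge\rho\tau$. Hence $\rho\tau\le\ell/\kappa+\rho/(2(r-\rho))$, and so
\[
\gamma\tau\le\frac{\ell}{1-\epsilon}+\frac1{\epsilon\rho}.
\]
The minimum over $\epsilon$ is $(\sqrt\ell+\rho^{-1/2})^2$.
\end{proof}

\begin{rem}
For each fixed $\rho<1$, both constants in $\omega A\le\tau\le A$ are best possible. We have $\tau=A$ for $k=1$. As $k/n\to1$, Theorem~\ref{thm:asym} and \eqref{eq:trap} give $\tau/A\to\omega$. Since $\omega\to1/2$ as $\rho\to1$, the approximation of \cite{pbc,bpc} can overestimate $\tau$ by a factor arbitrarily close to $2$, but never by more. In heavy traffic with $n$ and $k$ fixed, $A\sim1/\Delta$, so it underestimates $\tau$ by a factor tending to $(k+1)/2$.
\end{rem}

\subsection{Numerical Examples}
Table~\ref{tab:num} evaluates the bounds for two codes. The earlier bounds were stated for $\rho<1$, but we list their values wherever the formulas make sense. For the $(10,5)$ code at $\rho=0.5$, the gap between the bounds falls from $20\%$ to $2\%$. For the $(14,10)$ code at the same load it falls from $66\%$ to $6\%$. At $\rho=1$ the earlier upper bound for this code is no longer finite, whereas the new bounds give the exact value.

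\begin{table}[ht]
\centering
\begin{tabular}{cc|cc|cc}
 & & \multicolumn{2}{c|}{Bounds \eqref{eq:old} of \cite{jls}} & \multicolumn{2}{c}{Theorems \ref{thm:upper} and \ref{thm:lower}}\\
$(n,k)$ & $\rho$ & lower & upper & lower & upper\\ \hline
$(10,5)$ & 0.5 & 0.692 & 0.831 & 0.764 & 0.779\\
 & 1 & 0.746 & 1.355 & 1 & 1\\
 & 1.5 & 0.809 & 12.60 & 1.600 & 1.709\\
 & 1.9 & 0.868 & -- & 6.400 & 7.379\\
 & 1.99 & 0.883 & -- & 60.40 & 63.54\\ \hline
$(14,10)$ & 0.5 & 1.250 & 2.080 & 1.464 & 1.555\\
 & 1 & 1.347 & -- & 2.5 & 2.5\\
 & 1.3 & 1.413 & -- & 6.625 & 8.093
\end{tabular}
\caption{Rounded bounds on $\mu'T_{(n,k)}$. A dash marks a stable system with $\rho h\ge1$, for which \eqref{eq:old} gives no upper bound.}
\label{tab:num}
\end{table}

\section{Conclusion and Future Work}\label{sec:concl}
For Poisson requests, exponential read times and $k<n$, we have determined the mean response time of the $(n,k)$ fork-join system within a factor of two at every stable load. We found its exact value at $\lambda=\mu'$. We also found its leading asymptotics when idle disks are, on average, far fewer or far more numerous than redundant ones.

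An exact formula at other loads remains open for $1<k<n$. By \eqref{eq:C}, finding one amounts to computing the single quantity $\E[IL]$. Our arguments also rely on identical disks, memoryless read times and free cancellation. It would be useful to know whether a uniform guarantee survives when reads have a fixed start-up time, since redundant reads then consume capacity.

\begin{thebibliography}{99}
\bibitem{jls} G.~Joshi, Y.~Liu, and E.~Soljanin, ``Coding for fast content download,'' in \emph{Proc. Allerton Conf.}, 2012. arXiv:1210.3012.
\bibitem{jls14} G.~Joshi, Y.~Liu, and E.~Soljanin, ``On the delay-storage trade-off in content download from coded distributed storage systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, 2014.
\bibitem{pbc} P.~Parag, A.~Bura, and J.-F.~Chamberland, ``Latency analysis for distributed storage,'' in \emph{Proc. IEEE INFOCOM}, 2017.
\bibitem{bpc} A.~Badita, P.~Parag, and J.-F.~Chamberland, ``Latency analysis for distributed coded storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~8, 2019.
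\bibitem{al} V.~Aggarwal and T.~Lan, ``Modeling and optimization of latency in erasure-coded storage systems,'' arXiv:2005.10855, 2020.
\bibitem{pc} P.~Parag and J.-F.~Chamberland, ``Novel latency bounds for distributed coded storage,'' in \emph{Proc. Information Theory and Applications Workshop}, 2018.
\bibitem{wang} H.~Wang, J.~Li, Z.~Shen, and Y.~Zhou, ``Approximations and bounds for $(n,k)$ fork-join queues: A linear transformation approach,'' arXiv:1707.08860, 2017.
\bibitem{gip} C.~Gao, S.~Iravani, and O.~Perry, ``Stability of fork-join systems with redundancy and heterogeneous servers,'' arXiv:2609.09237, 2026.
\bibitem{es} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol.~72, 2012.
\bibitem{mt} S.~Meyn and R.~L.~Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
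\bibitem{koole} G.~Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stochastic Systems}, vol.~1, no.~1, 2006.
\bibitem{nt} R.~Nelson and A.~N.~Tantawi, ``Approximate analysis of fork/join synchronization in parallel queues,'' \emph{IEEE Trans. Comput.}, vol.~37, no.~6, pp.~739--743, 1988.
\bibitem{bms} F.~Baccelli, A.~M.~Makowski, and A.~Shwartz, ``The fork-join queue and related systems with synchronization constraints: Stochastic ordering and computable bounds,'' \emph{Adv. Appl. Probab.}, vol.~21, no.~3, pp.~629--660, 1989.
\end{thebibliography}

\end{document}
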